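# Feasible Exponentiation of Feasible Ordinal Notations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case, Kötzing and Paddock count down the trials of a learner with ordinal notations on which order, addition and multiplication take polynomial time. We ask whether exponentiation can join this list. Cantor normal forms cannot serve, since that of $(\omega+1)^m$ has $m+1$ terms. Nevertheless, every constructive ordinal has a feasible system, with one notation per ordinal, in which $\alpha^\beta$ is feasible whenever $\alpha$ is infinite, or $\beta$ is a limit ordinal, or $\alpha$ is one fixed integer and $\beta$ is infinite. In this system entire arithmetic expressions can be evaluated in polynomial time, however deeply their exponents are nested. If ordinals may have several notations, two fixed integer bases can be accommodated. Finite powers of finite ordinals are infeasible in every feasible system. With all other powers allowed, comparing ordinal expressions is polynomial time equivalent to finding the sign of a sum of integer powers.

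## 1 Introduction and Motivation

A *feasible system of ordinal notations* [CKP07] lets one add and multiply ordinals, and split off their finite parts, in polynomial time. Case, Kötzing and Paddock introduced these systems to limit the iterations of feasible learning functionals. They showed that every constructive ordinal has such a system in which the order is feasible and each ordinal has exactly one notation. Their definition stops at multiplication, and we are interested in whether it has to.

There is an apparent reason to stop. Their systems are built from Cantor normal forms, and
$$(\omega+1)^m=\omega^m+\omega^{m-1}+\dots+\omega+1$$
is exponentially longer than the binary numeral for $m$. The same obstacle affects any method that writes normal forms out, including the algorithms of Manolios and Vroon [MV05] for arithmetic below $\varepsilon_0$. Polynomial time notations also appear in bounded arithmetic [BBP03]. In the formulation of [AT24], addition, multiplication, subtraction and division are feasible, while exponentiation need only be primitive recursive.

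The normal form above becomes repetitive if we record the *gaps* between consecutive exponents in place of the exponents. For example, read from the bottom as pairs (gap, coefficient), the ordinal $(\omega\cdot2+3)^m$ is the word $(0,3)(1,6)^{m-1}(1,2)$. This is essentially the classical factorization of ordinals into primes [Sie65, BC18]. Repetitive words can be stored and compared as grammars [Pla94, Loh12]. Lohrey and Mathissen [LM11] used grammars to decide isomorphism of regular linear orders in polynomial time, extending Ésik's result for well-orders [Ési10]. The well-orders in that setting lie below $\omega^\omega$.

For us, however, the letters are themselves compressed ordinals, and each addition can create a new letter, whose construction takes further additions. A direct recursion gives a runtime whose degree grows with the nesting of exponents. In Section 3 we avoid this recursion. All comparisons between sums of given ordinals can be answered from a record of quadratic size (Lemma 8), and quadratically many new letters suffice for all these sums at all depths (Lemma 9).

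In Section 4 we present the main results. Theorem 13 adds exponentiation to the systems of [CKP07, Corollary 9], keeping their stated properties. Feasibility of single operations still permits a polynomial loss at each step of a long expression. Theorem 16 shows that such losses do not accumulate, so that whole expressions can be evaluated in polynomial time. To our knowledge this is new already below $\varepsilon_0$.

In Section 5 we treat the remaining powers with infinite exponent, such as $k^{\omega+m}=\omega\cdot k^m$ for several finite $k$. By Theorem 20, any two fixed bases can be handled, using linear forms in logarithms. By Proposition 18, handling the bases $2,3,5$ would decide $2^x+3^y<5^z$ in polynomial time. We leave that case open.

## 2 Mathematical Preliminaries

Numbers are written in binary. We write $|x|\ge1$ for the length of $x$ and $\operatorname{abs}(x)$ for its absolute value. *Feasible* means computable in deterministic polynomial time.

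Each ordinal $\alpha$ is uniquely $\lambda+n$ with $n$ finite and $\lambda$ zero or a limit. We call $\lambda$ the *limit part* and $n=\operatorname{fin}\alpha$ the *finite part*. For $\beta\le\alpha$, the *difference* $\alpha-\beta$ is the unique $\delta$ with $\beta+\delta=\alpha$.

**Definition 1 ([CKP07]).** A *feasible system of ordinal notations* is a set $S\subseteq\mathbb N$ with a map $\nu$ onto an initial segment of the ordinals, such that the following are feasible on notations:

- the tests for zero, successor and limit;
- predecessor, sum, product and limit part;
- the passage from a number $n$ to a notation for $n$, and from a notation $u$ to the number $\operatorname{fin}\nu(u)$;
- a function $\lim(u,0^i)$ which, for limit $\nu(u)$, names a strictly increasing sequence with limit $\nu(u)$.

The system is *feasibly related* iff "$u,v\in S$ and $\nu(u)\le\nu(v)$" is feasibly decidable. It is *univalent* iff $\nu$ is 1-1.

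**Definition 2.** Let $B\subseteq\{2,3,\dots\}$. A power $\alpha^\beta$ is *$B$-admissible* iff $\alpha$ is infinite, or $\beta$ is a limit ordinal, or $\alpha\in B$ and $\beta$ is infinite.

Fix a univalent, feasibly related system $A$ for the ordinals below some $\eta$. By [CKP07, Corollary 9], $\eta$ can exceed any prescribed constructive ordinal. We work below $\varepsilon_\eta$, which is at least $\eta$ and is closed under all our operations. The solutions of $\omega^\varepsilon=\varepsilon$ in this range are the $\varepsilon_\xi$ with $\xi<\eta$. We call them *atoms* and name $\varepsilon_\xi$ by the notation for $\xi$ in $A$. Below $\varepsilon_0$ there are no atoms.

**Words.** Let $\alpha=\omega^{e_r}c_r+\dots+\omega^{e_1}c_1>0$, with *exponents* $e_1<\dots<e_r$ and positive integer *coefficients* $c_i$. At any other exponent the coefficient of $\alpha$ is $0$. The *degree* of $\alpha$ is $\deg\alpha=e_r$. Its *gaps* are $g_1=e_1$ and $g_i=e_i-e_{i-1}$ for $i>1$, so that $e_i=g_1+\dots+g_i$. Its *word* is
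$$w(\alpha)=(g_1,c_1)\cdots(g_r,c_r),$$
and $w(0)$ is empty. Every word with positive coefficients, and with nonzero gaps after the first, belongs to exactly one ordinal. An atom $\varepsilon$ has the word $(\varepsilon,1)$. Every other ordinal is larger than all its gaps.

**Lemma 3.** Suppose $\alpha,\beta>0$.

(a) If $\beta<\alpha$, let $e$ be the largest exponent at which their coefficients differ. Then $w(\alpha-\beta)$ is the prefix of $w(\alpha)$ ending at exponent $e$, with its last coefficient decreased by the coefficient of $\beta$ at $e$.

(b) If $\beta$ is a limit with first gap $h$, then $w(\alpha\cdot\beta)$ is $w(\beta)$ with that gap replaced by $\deg\alpha+h$. If $\beta$ is a successor, then $w(\alpha\cdot\beta)$ is $w(\alpha)$ with its last coefficient multiplied by $\operatorname{fin}\beta$, followed by $w(\beta)$ without its first letter.

(c) Let $\alpha$ be infinite and $1\le m<\omega$. If $\alpha$ is a limit with first gap $g$, then $w(\alpha^m)$ is $w(\alpha)$ with that gap replaced by $(\deg\alpha)\cdot(m-1)+g$. Otherwise $w(\alpha)=(0,c)\,u\,(g,c')$ for some word $u$, and
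$$w(\alpha^m)=(0,c)\,\big(u\,(g,c'c)\big)^{m-1}\,u\,(g,c').$$

(d) Let $\lambda$ be a limit with first gap $g$. Let $\lambda/\omega$ be the ordinal whose word is $w(\lambda)$ with that gap replaced by $g-1$. For infinite $\alpha$, finite $k\ge2$ and finite $m$,
$$\alpha^{\lambda+m}=\omega^{(\deg\alpha)\cdot\lambda}\cdot\alpha^m,\qquad k^{\lambda+m}=\omega^{\lambda/\omega}\cdot k^m .$$

*Proof.* For (a), adding the described ordinal to $\beta$ gives $\alpha$.

For (b), use left distributivity and two standard rules. For $e>0$ we have $\alpha\cdot\omega^e=\omega^{\deg\alpha+e}$. For finite $n>0$, the product $\alpha\cdot n$ is $\alpha$ with its leading coefficient multiplied by $n$. Part (c) follows from (b) by induction.

For (d), let $d=\deg\alpha\ge1$. Then $\omega^d\le\alpha\le\omega^{d\cdot2}$ and $2\cdot\lambda=\lambda$, so $\alpha^\lambda=\omega^{d\cdot\lambda}$. Finally, $k^\omega=\omega$, and $\omega\cdot(\lambda/\omega)=\lambda$ by (b). □

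**Grammars.** A *grammar* is a list of rules. Each rule defines a word as the empty word, a letter, the concatenation of two earlier words, or the factor of an earlier word between two given positions. With $s$ rules, all words have length at most $2^s$, so positions have $O(s)$ bits. An $m$-fold repetition takes $O(|m|)$ rules. A grammar without factor rules is a *straight-line program*.

The *Lempel–Ziv factorization* of a word is obtained from left to right. Each factor is the longest nonempty prefix of the unread part that occurs in the part already read, or a single letter if there is no such prefix.

**Fact 4** (see [Loh12]).

(a) A grammar can be feasibly converted into a straight-line program [Hag00].

(b) For words given by straight-line programs, the following are feasible: finding the length, finding the letter at a given position, testing equality [Pla94], and finding the leftmost occurrence of one word in another [KRS97].

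(c) The number of Lempel–Ziv factors of a word is at most the size of any straight-line program for it [Ryt03].

By (a), (b) and binary search we can compute the factors one at a time, and by (c) there are polynomially many. Defining each repeated factor through its leftmost occurrence gives the *canonical grammar* of a word. It depends only on the word, mentions only letters of the word, and is feasibly computable from any grammar for the word.

**Coefficients.** A *$B$-sum* is a formal sum $a_0+\sum_i a_ik_i^{m_i}$, where $a_i\in\mathbb Z$, $k_i\in B$ and $m_i\in\mathbb N$ are written in binary. $\mathrm{SIGN}_B$ is the problem of finding its sign.

We keep the coefficients of ordinals in special registers, accessed only by these steps:

- load a binary number, or a power $k^m$ with $k\in B$;
- copy, add, subtract or compare registers;
- multiply a register by a binary number.

Each step costs one unit, plus the time to write its binary operands. An algorithm is *c-feasible* iff it takes polynomial time in this model.

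**Lemma 5.** A c-feasible algorithm whose input coefficients are $B$-sums can be run in polynomial time with an oracle for $\mathrm{SIGN}_B$. The queries involve only powers that occur in the input or are loaded.

*Proof.* Store each register as an integer combination of $1$ and these powers. In a run of time $t$, each step increases the maximal length of a multiplier by at most $t$. Each comparison is one query. □

## 3 Arithmetic on Tables

We first define the data structure on which all our notations are based.

**Definition 6.** A *table* $T$ is a list of pairwise distinct ordinals. It starts with $0$, followed by its atoms, which are given by their names. Each further entry is given by a grammar for its word, in which the gaps are pointers to earlier entries. The *size* $\|T\|$ is the number of entries, plus the number of rules, plus the total length of the names.

An ordinal is *given over* $T$ iff it is given by a grammar for its word whose gaps are pointers into $T$. A *sum over* a set $X$ is an ordinal $x_1+\dots+x_N$ with $N\ge0$ and all $x_i\in X$. As an input, it is specified by a grammar for the word $x_1\cdots x_N$.

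Each exponent of an ordinal given over $T$ is a sum over $T$: take a prefix of the word and forget the coefficients.

Since entries are distinct, two letters are equal iff their pointers and coefficients are equal. Thus Fact 4 applies, and equality of ordinals given over $T$ is c-feasible. We can therefore *insert* such an ordinal, by comparing it with every entry and appending it if it is new. (If it is an atom, it is its own gap and is not new.) Two tables can be merged by uniting their atoms and inserting the other entries one at a time, redirecting pointers.

A sum over $T$ may have exponentially many summands. The next lemma gives it a short form. For $x>0$ and $c\ge1$, let $x[c]$ be $x$ with its leading coefficient replaced by $c$. For $\deg y<\deg x$, define the *bridge*
$$\operatorname{br}(x,y)=e-\deg y,$$
where $e$ is the least exponent of $x$ above $\deg y$.

**Lemma 7.** Let $s$ be a sum over a finite set $X$.

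(a) There is a *reduced form* $s=x_1[c_1]+\dots+x_p[c_p]$, with nonzero $x_i\in X$ of strictly decreasing degrees $d_i$. In particular, $p\le\operatorname{card}(X)$. It is c-feasibly computable from a grammar for the sum, the leading coefficients of the members of $X$, and the order of their degrees.

(b) Strictly between $d_{i+1}$ and $d_i$, the coefficients of $s$ are those of $x_i$. Below $d_p$ they are those of $x_p$, and above $d_1$ they are $0$. The coefficient at $d_i$ is $c_i$, plus the coefficient of $x_{i-1}$ at $d_i$ if $i>1$.

(c) We have $w(s)=W_p\cdots W_1$. Apart from its last coefficient, which is given by (b), $W_p$ is $w(x_p)$. For $i<p$, again apart from its last coefficient, $W_i$ is the suffix of $w(x_i)$ with exponents above $d_{i+1}$, with its first gap replaced by $\operatorname{br}(x_i,x_{i+1})$.

*Proof.* The sum $x[c]+y[c']$ equals $y[c']$ if $\deg x<\deg y$, and equals $y[c+c']$ if the degrees agree. These rules reduce the concatenation of two reduced forms in $O(\operatorname{card}(X))$ applications. Doing this at each rule of a straight-line program proves (a). Part (b) is the rule for adding Cantor normal forms, and (c) restates (b) in terms of gaps. □

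**Lemma 8 (Comparison).** Given a table $T$, one can c-feasibly

(a) compare two sums over $T$;

(b) for $x$ given over $T$ and a sum $e$ over $T$, find the coefficient of $x$ at $e$ and the number of exponents of $x$ that are at most $e$;

(c) compare two ordinals given over $T$, and give their difference over $T$ by adding $O(1)$ rules to the grammar of the larger.

*Proof.* For an interval $I$, let $x{\restriction}I$ be the sum of those terms of $x$ whose exponents lie in $I$. Let $X$ be an initial part of $T$ containing $0$ and all atoms of $T$.

*Claim 1.* Suppose we have a subroutine that compares sums over $X$. Let $x,y$ be given over $X$, and let the endpoints of $I$, if any, be sums over $X$. Then we can c-feasibly locate the terms of $x{\restriction}I$ in $w(x)$, compare $x{\restriction}I$ with $y{\restriction}I$, and find their highest differing terms.

*Proof (of claim).* The exponents of $x$ are increasing sums over $X$, so binary search locates $x{\restriction}I$. The same holds for $y$.

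The top $q$ terms of $x{\restriction}I$ and $y{\restriction}I$ agree iff two conditions hold: the lowest of these terms have equal exponents and equal coefficients, and the following $q-1$ letters of $w(x)$ and $w(y)$ agree. Testing this takes one subroutine call, one comparison of registers and one equality test on grammars. Binary search finds the largest such $q$. The next terms, or their absence, then decide the comparison. □ (of claim)

Let $\delta_1<\dots<\delta_r$ be the degrees of the nonzero members of $X$. The *cells* are the points $\delta_j$ and the intervals $[0,\delta_1),(\delta_1,\delta_2),\dots,(\delta_{r-1},\delta_r)$. The *profile* of $X$ records, for each $x\in X$:

- which $\delta_j$ is its degree, if $x>0$;
- its coefficient at every $\delta_j$;
- for each interval cell $I$, the rank of $x{\restriction}I$ in the ordered set $\{y{\restriction}I\mid y\in X\}$.

The profile has $O(\operatorname{card}(X)^2)$ items.

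*Claim 2.* From the profile of $X$, sums over $X$ can be compared c-feasibly.

*Proof (of claim).* Compute both reduced forms. By Lemma 7(b), we obtain the coefficients of both sums at every $\delta_j$. On each interval cell, each sum agrees with a known member of $X$, possibly $0$. So we can compare the sums on every cell, and the highest cell on which they differ decides. □ (of claim)

If $X$ consists of $0$ and the atoms, its profile is determined by the order of $A$. Now let $X'$ be $X$ together with the next entry of $T$. Every member of $X'$ is given over $X$, so its degree is a sum over $X$. Hence Claims 1 and 2 compute the profile of $X'$ from that of $X$.

Such a round consults only $T$ and the preceding profile. One polynomial in $\|T\|$ therefore bounds the time of every round. After at most $\|T\|$ rounds we have the profile of $T$. Then (a) is Claim 2, and (b) and (c) follow from Claim 1 and Lemma 3(a). □

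So far we can compare sums, but their words may need gaps that are missing from the table. The next lemma supplies them.

**Lemma 9 (Closure).** Given a table $T$ and sums $s\ge t$ over $T$, one can c-feasibly extend $T$ to a table containing $s-t$.

*Proof.* Throughout, $T$ denotes the original table and $T'$ its current extension.

First suppose that $T'$ contains all bridges between summands of $s$ and all bridges between summands of $t$. By Lemmas 7 and 8 we can then give $s$ and $t$ over $T'$. By Lemma 8(c), applied to $T'$, we can insert $s-t$. The new grammar consists of the rules of $T$, of $O(1)$ rules for each block $W_i$, and of $O(1)$ rules for the difference. It thus has $O(\|T\|)$ rules, however large $T'$ is.

We use this procedure to insert $\operatorname{br}(x,y)=e-\deg y$ for all $x,y\in T$ with $\deg y<\deg x$. We treat these pairs in order of the position in $T$ of their later member.

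The exponent $e$ is a sum of gaps of $x$. If $x$ is an atom, this sum has one summand and needs no bridge. Otherwise all its summands precede $x$ in $T$, so the bridges between them have already been inserted. The same holds for $\deg y$ as a sum of gaps of $y$. Hence the procedure applies at every step.

There are at most $\|T\|^2$ steps, and $\|T'\|=O(\|T\|^3)$ throughout. At the end, the procedure applies to the given $s$ and $t$. □

A *presentation* of $\alpha$ consists of a table, a pointer to the entry $\alpha$, and $\operatorname{fin}\alpha$ in binary.

**Proposition 10.** From presentations of $\alpha$ and $\beta$, one can c-feasibly compare them and compute presentations of $\alpha+\beta$, of $\alpha-\beta$ if $\beta\le\alpha$, of $\alpha\cdot\beta$, and of $\alpha^\beta$ if this power is $B$-admissible. No new atom is introduced, and at most one power is loaded.

*Proof.* Merge the tables and insert $1$. Comparison, sum and difference are covered by Lemmas 8 and 9. Products with $0$, powers with exponent $0$, and powers with base $0$ or $1$ are trivial.

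Otherwise, follow Lemma 3(b)–(d). The limit part of a successor is obtained by deleting its first letter. Each formula calls for a bounded number of insertions, which are of two kinds:

- The ordinals $\deg\alpha$, $\deg\alpha+h$, $(\deg\alpha)\cdot(m-1)+g$ and $g-1$ are inserted by Lemma 9.
- All others are then given over the current table, by editing grammars or, for $\omega^\delta\cdot c$, by the single letter $(\delta,c)$.

Repetitions take $O(|m|)$ rules. Registers are multiplied only by $\operatorname{fin}\alpha$ or $\operatorname{fin}\beta$, which we have in binary. In particular, $(\deg\alpha)\cdot\lambda$ needs no such multiplication, since $\lambda$ is a limit. The only power loaded is $k^m$ in Lemma 3(d), when $m>0$, and then $k\in B$.

It remains to compute the finite part of the result in binary. Outside the trivial cases, it is as follows.

- For $\alpha+\beta$, it is $\operatorname{fin}\beta$ if $\beta$ is infinite, and $\operatorname{fin}\alpha+\beta$ otherwise.
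- For $\alpha-\beta$, it is $\operatorname{fin}\alpha$ if the difference is infinite, and $\operatorname{fin}\alpha-\operatorname{fin}\beta$ otherwise.
- For $\alpha\cdot\beta$, it is $0$ if $\beta$ is a limit. If $\beta$ is a successor, it is $\operatorname{fin}\alpha$ for infinite $\alpha$ and $\alpha\cdot\operatorname{fin}\beta$ for finite $\alpha$.
- For $\alpha^\beta$, it is $0$ if $\beta$ is infinite, and $\operatorname{fin}\alpha$ otherwise. □

The *canonical table* $T(\alpha)$ lists the least set that contains $0$ and $\alpha$ and is closed under taking gaps. After $0$ come the atoms in increasing order, then the other entries in increasing order, each with its canonical grammar. Thus $T(\alpha)$ depends only on $\alpha$, which is its last entry.

**Lemma 11.** $T(\alpha)$ is c-feasibly computable from any table containing $\alpha$.

*Proof.* Make all grammars canonical, keep $0$ and the entries reachable from $\alpha$, and sort them by Lemma 8. □

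## 4 Feasible Systems with Exponentiation

For univalence we also need canonical coefficients. The next lemma is elementary. For stronger results of this kind, see [CKS99, MUW10].

The *short expansion* of $c>0$ in base $b$ is its digit string, with each maximal run of the digit $0$ or of the digit $b-1$ replaced by that digit and the length of the run in binary.

**Lemma 12.** Fix $b\ge2$. From a $\{b\}$-sum one can feasibly compute its sign and, if it is positive, its short expansion. From a short expansion one can feasibly compute a $\{b\}$-sum with the same value.

*Proof.* Expand the multipliers in base $b$. The sum becomes $P-Q$, where $P$ and $Q$ are sums of polynomially many powers of $b$. In each of them, repeatedly replace $b$ copies of $b^j$ by $b^{j+1}$. Every replacement shortens the list, so we feasibly obtain the nonzero digits of $P$ and $Q$ with their positions. This gives the sign.

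Now subtract digit by digit. On a stretch where both numbers have only zeros, the borrow does not change, and the output is a run of $0$ or of $b-1$. Each such stretch can be processed at once.

Conversely, a run of the digit $b-1$ in positions $i,\dots,j-1$ has value $b^j-b^i$. □

The following is our first main result.

**Theorem 13.** Let $\gamma$ be a constructive ordinal and $b\ge2$. There is a univalent, feasibly related feasible system of ordinal notations, giving a notation to $\gamma$, in which differences and all $\{b\}$-admissible powers are feasibly computable.

*Proof.* Choose $\eta>\gamma$. To the ordinal below $\varepsilon_\eta$ with limit part $\lambda$ and finite part $n$, give the notation $\langle T(\lambda),n\rangle$, with all coefficients written as short expansions. This system is univalent.

A notation yields a presentation: if $n>0$, insert the word $(0,n)\,w(\lambda)$. A presentation yields the notation by Lemmas 11 and 12. By Lemmas 5 and 12, c-feasible algorithms are feasible here. So Proposition 10 provides comparison and all four operations.

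To decide whether a string is a notation, parse it as a list of names and grammars with backward pointers, followed by a number $n$. Insert the entries one at a time into a fresh table. In doing so, check that the names belong to $A$, that the coefficients are positive, and that no gap after the first in a word is $0$. Check that the last entry $\lambda$ is zero or a limit. Finally, compute the notation of $\lambda+n$ and compare it with the string.

Let $\lim(u,0^i)$ be the notation for $\delta_i+i$, where $\delta_i$ is the largest ordinal below $\nu(u)$ that has a notation numerically at most $i$, or $0$ if there is none. This is feasible. For limit $\nu(u)$, the sequence is strictly increasing, stays below $\nu(u)$, and is cofinal in it. The other requirements of Definition 1 are immediate from the form of the notations. □

Next we pass from single operations to arbitrarily many.

**Definition 14.** A *$B$-calculation* is a list of instructions, each defining a value. A value is a natural number in binary, $\omega$, a named atom, or the sum, difference, product or $B$-admissible power of two earlier values. The *size* of the calculation is its written length plus the lengths of the finite parts of its values.

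An ordinary expression is a calculation in which no value is used twice. By the formulas in the proof of Proposition 10, its finite parts have linear length, so its size is at most quadratic in its written length. For general calculations the finite parts must be counted, as repeated squaring of $2$ shows.

**Lemma 15.** There is a polynomial $q$ such that $\|T(\alpha)\|\le q(n)$ for every value $\alpha$ of every $B$-calculation of size $n$.

*Proof.* By Lemma 3(d), we can refine the calculation into a list $X$ of $O(n)$ ordinals that starts with $0,1$. Each member is a natural number, $\omega$ or an atom, or arises from earlier members $y,z$ as one of
$$y+z,\quad y-z,\quad y\cdot z,\quad y^m,\quad \deg y,\quad \text{the limit part of }y,\quad y/\omega,\quad \omega^y\cdot c .$$
In $y^m$ the base is infinite and $|m|\le n$. In $\omega^y\cdot c$, the positive integer $c$ may have any size.

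*Claim 1.* Every exponent of a member $x$ of $X$ is a sum of members listed no later than $x$.

*Proof (of claim).* We use induction along the list. Finite exponents are sums of ones, and the exponent of an atom is the atom itself. The other cases are as follows.

- The exponents of $y+z$, of $y-z$ and of the limit part of $y$ are among those of $y$ and $z$.
- The exponents of $y\cdot z$ and of $y^m$ are sums of exponents of $y$ and $z$.
- The ordinal $\deg y$ is a sum of earlier members by induction, so its exponents are among theirs.
- The exponents of $y/\omega$ are finite or are exponents of $y$.
- The exponent of $\omega^y\cdot c$ is $y$. □ (of claim)

*Claim 2.* One grammar with $O(n^2)$ rules, whose letters are pairs of an ordinal and an integer, defines the words of all members of $X$.

*Proof (of claim).* Both $y+z$ and $\deg y$ are sums of earlier members, so by Lemma 7 each takes $O(n)$ new rules. By Lemma 3, $y^m$ takes $O(|m|)$ new rules, and every other member takes $O(1)$. □ (of claim)

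Let $G$ consist of all gaps of members of $X$ and all bridges between members of $X$. By Claim 2, $G$ has $O(n^2)$ elements.

By Lemma 7(c), every sum over $X$ has all its gaps in $G$ and has a grammar with $O(n^2)$ rules. By Lemma 3(a), the same holds for every difference of two sums over $X$. By Claim 1, *every element of $G$ is such a difference*. Hence $X\cup G$ is closed under taking gaps.

It follows that $T(\alpha)$ has $O(n^2)$ entries, each with a grammar of $O(n^2)$ rules. Their canonical grammars have polynomial size by Fact 4. By Proposition 10, the atoms of $T(\alpha)$ are among those named in the calculation, so their names have total length at most $n$. □

**Theorem 16.**

(a) In the system of Theorem 13, the notations for the values of a $\{b\}$-calculation are computable in time polynomial in its size. In particular, expressions whose powers are $\{b\}$-admissible can be compared in polynomial time.

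(b) For every $B$, comparing expressions whose powers are $B$-admissible is polynomial time Turing equivalent to $\mathrm{SIGN}_B$.

*Proof.* Execute the instructions by Proposition 10, and replace each resulting table by the canonical one, using Lemma 11. By Lemma 15, every instruction is applied to presentations of size at most $q(n)+O(n)$. Thus the entire run, including a final comparison, is c-feasible. Apply Lemma 5 once, to this entire run. This gives the reduction to $\mathrm{SIGN}_B$ and, with Lemma 12, part (a).

For the converse, write a $B$-sum as $P-Q$, where $P$ and $Q$ have nonnegative multipliers. Since
$$k^{\omega+m}\cdot a=\omega\cdot(ak^m),\tag{1}$$
the ordinals $\omega\cdot P$ and $\omega\cdot Q$ have expressions of linear length. Comparing them gives the sign. □

**Remark 17.** For $B=\emptyset$ the same proofs work with coefficients in binary. In the resulting system, the length of a notation is polynomially related to the least size of a $\emptyset$-calculation of its ordinal. One direction is the evaluation algorithm above. For the other, Lemma 3(b) gives
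$$\alpha=\omega^{g_1}\cdot c_1\cdot(\omega^{g_2}+1)\cdot c_2\cdots(\omega^{g_r}+1)\cdot c_r .$$
A straight-line program for $w(\alpha)$ without its first letter thus becomes a list of multiplications, whose values all have finite part $1$. Doing this for each entry of the table gives a calculation of polynomial size.

## 5 Limits and Extensions for Finite Bases

Two kinds of powers lie outside Theorem 13: finite powers of finite ordinals, and powers $k^{\lambda+m}$ with $m>0$ and finite $k\ne b$.

**Proposition 18.** Let $S$ be a feasible system giving a notation to $\omega$.

(a) The map $m\mapsto2^m$ on finite ordinals is not feasible in $S$.

(b) If $S$ is feasibly related and $B$-admissible powers are feasible in $S$, then $\mathrm{SIGN}_B$ is feasible for sums with any fixed number of terms.

*Proof.* For (a), we could otherwise pass feasibly from the number $m$ to a notation for $2^m$, and then to the number $2^m$, which has $m+1$ bits. For (b), the reduction through (1) uses a bounded number of operations. □

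For $B=\{2,3,5\}$, part (b) covers the test $2^x+3^y<5^z$ with $x,y,z$ in binary. We know no polynomial time algorithm for this test. For two bases, on the other hand, the following estimate suffices.

Fix $a,b\ge2$. By Matveev's theorem ([Mat00]; see [KLN+24, Theorem 3]), there is a constant $C$ such that, for all integers $E\ge1$, $1\le U,V\le2^E$ and $x,y\ge0$, the number $\rho=Ua^x/(Vb^y)$ satisfies
$$\rho=1\quad\text{or}\quad\operatorname{abs}(\rho-1)\ge2^{-CE(|x|+|y|)}.\tag{2}$$
Approximating $\ln\rho$ therefore compares $\rho$ with $1$ in time polynomial in $E$, $|x|$ and $|y|$, as in [ESY13].

The next proof applies (2) repeatedly. This is a known method for exponential Diophantine equations; see [KLN+24, Theorem 11]. What we need from it is the product form of the runtime.

**Lemma 19.** The sign of an $\{a,b\}$-sum of written length $H$, with exponents $m_1,\dots,m_r$, is computable in time polynomial in $H\cdot\pi$, where $\pi=\prod_i(1+|m_i|)$.

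*Proof.* Treat the constant term as a multiple of $a^0$, which only doubles $\pi$. Using (2), sort the terms and write the sum as $\sum_{i=1}^rc_ip_i$, with $p_i\in\{a^{m_i},b^{m_i}\}$ and $p_1\ge\dots\ge p_r$. We have $\sum_i\operatorname{abs}(c_i)\le2^H$.

We proceed in stages. At stage $j$ we have an integer $E_j\ge H$ with $p_1/p_j\le2^{E_j}$, starting from $E_1=H$. If $m_j\le E_j$, then $p_1$ has $O(E_j)$ bits, and we evaluate the whole sum directly.

Otherwise $m_i=O(m_j)$ for all $i\le j$. Write
$$s_j=\sum_{i\le j}c_ip_i=Ua^x+Vb^y,$$
where $a^x$ and $b^y$ are the least powers of the two bases among these terms. A summand is omitted if its base does not occur. Both powers are at least $p_j$, and $\operatorname{abs}(U),\operatorname{abs}(V)\le2^{2E_j}$.

We apply (2) if $U$ and $V$ have opposite signs, and otherwise no estimate is needed. In either case we find the sign of $s_j$ in time polynomial in $E_j$. Moreover, for an integer constant $C'$,
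$$s_j=0\quad\text{or}\quad\operatorname{abs}(s_j)\ge p_j2^{-D},\qquad\text{where }D=C'E_j|m_j| .$$

If $j=r$, we are done. If $s_j=0$, we delete the first $j$ terms and start again. Otherwise we approximate $\log_2(p_j/p_{j+1})$ to within $1$.

- If the approximation exceeds $D+H+1$, the remaining terms total at most $2^Hp_{j+1}<\operatorname{abs}(s_j)$ in absolute value. We output the sign of $s_j$.
- If not, we go to stage $j+1$ with $E_{j+1}=(C'+4)|m_j|E_j$. This is at least $E_j+D+H+2$, as required.

Since $2^r\le\pi$, every $E_j$ is at most $H(C'+4)^r\pi=H\pi^{O(1)}$. There are at most $r$ restarts. □

This bound need not be polynomial in the length of the sum. However, $\pi$ is merely multiplied when two lists of powers are joined, so padding can pay for it.

**Theorem 20.** Let $\gamma$ be a constructive ordinal and $a,b\ge2$. There is a feasibly related feasible system of ordinal notations, giving a notation to $\gamma$, in which differences and all $\{a,b\}$-admissible powers are feasibly computable.

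*Proof.* Choose $\eta>\gamma$. For a list $P$ of powers of $a$ and $b$, let $\pi(P)$ be the product of $1+|m|$ over their exponents $m$. A notation for the ordinal with limit part $\lambda$ and finite part $n$ consists of:

- such a list $P$, together with the string $0^{\pi(P)}$;
- a table with a pointer to $\lambda$, whose coefficients are integer combinations of $1$ and the powers in $P$;
- the number $n$.

Given two notations with lists $P_1$ and $P_2$, run Proposition 10. Let $P$ be the concatenation of the lists, together with the power $k^m$ if one is loaded. In that case $m$ is the finite part of the second input. Hence $\pi(P)\le\pi(P_1)\pi(P_2)(1+|m|)$ is polynomial in the length of the input, and we can write the new padding.

By Lemma 5, each comparison of registers asks for the sign of a sum of polynomial length in which each member of $P$ occurs at most once. By Lemma 19, this is feasible.

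To recognize notations, first check the padding. Then check the conditions on the table, which is feasible for the same reason. The remaining requirements are met as in Theorem 13. □

## 6 Conclusions and Future Work

The feasible count downs of [CKP07] can be equipped with exponentiation for all infinite bases, at every constructive ordinal and without giving up univalence. The length of Cantor normal forms is no obstacle, even for entire expressions. For powers with infinite exponent, the only remaining difficulty is the comparison of integer coefficients.

Two questions are left open. The first is whether the system of Theorem 20 can be made univalent, which calls for canonical short names for sums of powers of two bases. The second is whether three bases, or all finite bases, can be accommodated. Proposition 18(b) gives a necessary condition for this, but it is not a proof of infeasibility.
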